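# Sufficient reductions for mixed predictors when the response is never observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous and binary features are often recorded in abundance while the outcome of interest is missing. We ask whether the minimal sufficient reduction in the normal–Ising inverse regression of Bura et al. (2021) can be recovered from the predictors alone. We give a necessary and sufficient condition for this to be possible whatever the distribution of the response. The condition requires both types of predictors, but it needs no sparsity, conditional independence or non-normality. With $p$ continuous and $q$ binary predictors, a generic reduction of dimension $d$ satisfies it exactly when $d\le\min\{p,(q-1)(q-2)/6\}$. For $d=1$ we list all exceptions, and find that one continuous and four binary predictors can suffice. In general no finite set of moments determines the reduction. We nevertheless estimate it at the parametric rate, uniformly over compact nonparametric classes of response distributions, and we construct an efficient estimator.

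## 1. Introduction

Many data sets record continuous and binary features but not the outcome they are meant to predict. Indexes for such data are usually built with principal components or PCAmix (Chavent et al., 2014), which may discard the information on the outcome. Bura et al. (2021) showed how to keep all of it when the outcome $Y$ is observed. They model the continuous predictors $X$ as normal given $(H,Y)$ and the binary predictors $H$ as Ising given $Y$. The minimal sufficient reduction of $Z=(X,H)$ then consists of $d$ functions that are linear in $X$ and quadratic in $H$.

Some reductions of continuous predictors can be found without labels. Peña and Prieto (2001) recover the discriminant direction of two normal classes from kurtosis, and Radojičić et al. (2021) derive the limit laws of such estimators. Non-Gaussian component analysis (Blanchard et al., 2006; Theis and Kawanabe, 2006) allows a general latent distribution. It cannot find a direction in which the signal is normal and independent of the rest, an obstruction familiar from Reiersøl (1950).

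Latent variable models obtain identification by restricting the dependence that remains given the latent variable. Hu and Schennach (2008) and Allman et al. (2009) require conditionally independent blocks. Chandrasekaran et al. (2012) for normal data, Chen et al. (2016) for binary data and Nussbaum and Giesen (2020) for mixed data assume a sparse residual graph and conditionally normal latent variables. Willse and Boik (1999) treat mixed data with finitely many latent classes. Cui and Xu (2026) allow flexible latent distributions and obtain identification as the number of indicators grows.

In this paper we ask whether the model of Bura et al. (2021) needs the response at all. We hold the number of predictors fixed and leave both the residual dependence and the distribution of the response unrestricted. At this level of generality, neither type of predictor determines the reduction by itself.

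The two types together do. The continuous predictors trace out an unknown function generated by the response distribution, and the binary predictors shift its argument. The shifts can be read off up to periods of the second derivative of that function. The remaining ambiguity is algebraic, and it disappears when the response modifies enough interactions among the binary predictors. To our knowledge, this is the first identification result for the model that needs none of the restrictions above.

Section 2 derives the marginal distribution of the predictors. Section 3 gives the exact condition for identification and the sharp bound on the dimension. Section 4 contains the estimators and their asymptotic theory, and we conclude in Section 5. The proofs are in the appendices.

## 2. The Model

We write $z=(x,h)\in\mathbb R^p\times\{0,1\}^q$ and assume $q\ge2$ unless stated otherwise. A polynomial function of $z$ has a unique expression that is multilinear in $h$, and its degree is the degree of that expression. The space of polynomials of degree at most $k$ is $\mathcal P_k$, and $u\equiv v$ means $u-v\in\mathcal P_2$. A distribution is *nondegenerate* if no affine hyperplane carries it.

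### 2.1 The distribution of $Z\mid Y$

In Bura et al. (2021) the response enters through a nondegenerate vector $\mathbf f_Y$ of basis functions. If the reduction has dimension $d$, only $d$ linear combinations $W=\xi\mathbf f_Y$ matter. After centering constants are absorbed, their model is

$$
X\mid H,W\sim N(\mu+AW+\beta H,\Delta),\qquad
\Pr(H=h\mid W)\propto\exp\{\tau_0(h)+W^T\tau(h)\}. \tag{1}
$$

Here $A$ is $p\times d$, $\beta$ is $p\times q$ and $\Delta$ is positive definite. The function $\tau_0$ and the components of $\tau=(\tau_1,\dots,\tau_d)^T$ are polynomials in $h$ of degree at most two that vanish at $0$. Their minimal sufficient reduction, or optimal SDR, is

$$
R(z)=A^T\Delta^{-1}(x-\beta h)+\tau(h)=\alpha^Tx+Q(h), \tag{2}
$$

where $\alpha=\Delta^{-1}A$ and $Q(h)=\tau(h)-\alpha^T\beta h$. The target is the span $\mathcal S$ of the components of $R$. We identify $\mathcal S$ with the span of their coefficient vectors and denote the orthogonal projection onto it by $\Pi$.

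Since $Y$ is never seen, we know neither its law nor the basis functions. We therefore let the law $F$ of $W$ be arbitrary. A *model of dimension $d$* is a pair $(\theta,F)$, with $\theta=(\mu,A,\beta,\Delta,\tau_0,\tau)$, such that the components of $R$ are linearly independent and $F$ is nondegenerate. If either requirement fails, the same law of $Z$ arises from a model of smaller dimension, possibly zero.

### 2.2 The distribution of $Z$

The conditional density of $Z$ is $f_\theta(z\mid w)=\exp\{P(z)+w^TR(z)-\psi(w)\}$, where

$$
\begin{aligned}
P(z)&=\tau_0(h)-\tfrac12(x-\mu-\beta h)^T\Delta^{-1}(x-\mu-\beta h),\\
\psi(w)&=\tfrac12w^TA^T\Delta^{-1}Aw+w^T\alpha^T\mu+\log\sum_he^{\tau_0(h)+w^T\tau(h)}+\tfrac12\log|2\pi\Delta|.
\end{aligned} \tag{3}
$$

Put $\nu(dw)=e^{-\psi(w)}F(dw)$. The marginal density is positive, bounded and continuous, and equals

$$
f_{\theta,F}(z)=\exp\{P(z)+g(R(z))\},\qquad g(r)=\log\int e^{w^Tr}\nu(dw). \tag{4}
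$$

Representations of this kind are standard for latent trait models (Cressie and Holland, 1983).

There is a converse. Let $P\in\mathcal P_2$, let $R=\alpha^Tx+Q(h)$ with $Q$ quadratic and $Q(0)=0$, and suppose that $e^{P(z)+w^TR(z)}\nu(dw)\,dz$ has mass one. Integrability makes the Hessian of $P$ in $x$ negative definite. Completing the square shows that this joint law satisfies (1) with reduction $R$.

We say that the reduction is *identified at* $(\theta,F)$ if every model of dimension at most $d$ with the same law of $Z$ has the same $\mathcal S$. The bound on the dimension is needed, as in factor analysis, because a normal summand of the error can always be declared part of the response.

## 3. Sufficient Reductions without the Response

### 3.1 Arbitrary responses

The unknown $P$ in (4) hides every term of degree at most two. The following condition says that products involving $\tau$ cannot cancel down to that degree.

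**Condition (N).** If $C$ is a symmetric $d\times d$ matrix, $L$ is a $d\times q$ matrix, and

$$
\tau(h)^TC\tau(h)+2\tau(h)^TLh\in\mathcal P_2, \tag{5}
$$

then $C=0$ and $L=0$.

This is a rank condition on a finite matrix. Adding linear terms to $\tau$ only changes $L$ by a matrix of the form $CB$. Hence (N) depends only on the interaction coefficients, and $Q$ may replace $\tau$ in it. Taking $C=0$ and $Lh=vh_1$ shows that, under (N), no combination $v^TQ$ with $v\neq0$ is linear.

**Theorem 1.** *Fix $\theta$ with a reduction of dimension $d\ge1$. The following are equivalent.*

1. *The reduction is identified at $(\theta,F)$ for every nondegenerate $F$.*
2. *For every nondegenerate $F$, any model of dimension at most $d$ with the same law of $Z$ has dimension $d$, and its variables $(W',Z')$ are distributed as $(MW+a,Z)$ for some invertible $M$ and some vector $a$.*
3. *$\operatorname{rank}(A)=d$ and (N) holds.*

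Under the third statement, the predictors thus determine $\Delta$, $\beta$ and the whole conditional distribution of $W$ given $Z$, up to the coordinates in which $W$ is expressed.

The theorem covers the case where $\nu$ is proportional to a normal law. Then $X\mid H$ is exactly normal with constant covariance, as in the location model of Olkin and Tate (1961), and there is no non-normality to exploit. The proof shows that this case is the least favorable one when $\operatorname{rank}(A)=d$.

The next result determines how large $d$ can be. It plays the role of the bound of Ledermann (1937) in factor analysis.

**Theorem 2.** *If*

$$
1\le d\le\min\left\{p,\ \frac{(q-1)(q-2)}6\right\}, \tag{6}
$$

*the statements of Theorem 1 hold for all $(A,\tau)$ outside a proper algebraic set. If $d$ exceeds the bound, they hold for no $(A,\tau)$.*

For a single index, the exceptional set can be listed. Let $\gamma_{jk}=\gamma_{kj}$ be the coefficient of $h_jh_k$ in $\tau$, for $j\ne k$. Call $H_j$ *interacting* if $\gamma_{jk}\ne0$ for some $k$.

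**Theorem 3.** *Let $d=1$. The reduction is identified for every nondegenerate $F$ if and only if $A\ne0$ and neither of the following holds.*

*(a) There are $i\ne j$ such that $\gamma_{kl}=0$ whenever $k,l\notin\{i,j\}$, and the vectors $(\gamma_{ik})_{k\ne i,j}$ and $(\gamma_{jk})_{k\ne i,j}$ are linearly dependent.*

*(b) Exactly four predictors, say $H_1,\dots,H_4$, are interacting, and $u=\gamma_{12}\gamma_{34}$, $v=\gamma_{13}\gamma_{24}$, $w=\gamma_{14}\gamma_{23}$ satisfy*

$$
(u+v+w)(u^2+v^2+w^2-2uv-2uw-2vw)=0.
$$

For example, $R=X_1+H_1H_2+H_3H_4$ is identified for every response distribution and all values of the other parameters. No reduction with $q\le3$ has this property. Three disjoint interactions exclude both (a) and (b). In particular, Theorem 3 applies to the mixed simulation design with $d=1$ in Bura et al. (2021, Section 6.1), where $A\neq0$ and $\gamma_{12}\gamma_{34}\gamma_{56}\ne0$.

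### 3.2 Bounded and categorical responses

When $W$ is bounded, the rank condition alone decides whether the reduction is identified. The competing models remain unrestricted.

**Theorem 4.** *If $\operatorname{rank}(A)=d$ and the support of $F$ is not invariant under any nonzero translation, the reduction is identified at $(\theta,F)$. If $F$ has bounded support, the reduction is identified if and only if $\operatorname{rank}(A)=d$.*

**Corollary 5.** *If $A=0$ and $d\ge1$, the reduction is identified at no $F$. This includes the case where all predictors are binary.*

The assumption on the support cannot be replaced by non-normality. Let $p=d=1$, $P=-x^2$ and $\nu\propto\sum_{k\in\mathbb Z}e^{-k^2/2}\delta_k$. Then $g(r)-r^2/2$ has period one, so $g(x+h_1)\equiv g(x)$. The reductions $x$ and $x+h_1$ are therefore compatible with the same law of $Z$.

Table 1 collects these results. Its first row uses two facts: the first assertion of Theorem 4 also holds for $q=0$, and a normal $W$ then makes $X$ normal.

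**Table 1.** When the predictors determine the reduction.

| Predictors | For every law of $W$ | For bounded $W$ |
|---|---|---|
| Continuous only | never | always |
| Binary only | never | never |
| Mixed | $\operatorname{rank}(A)=d$ and (N) | $\operatorname{rank}(A)=d$ |

### 3.3 Moments do not suffice

**Proposition 6.** *Suppose that $\operatorname{rank}(A)=d$, that $\tau$ is injective on $\{0,1\}^q$, that $\mathrm Ee^{\epsilon|W|}<\infty$ for some $\epsilon>0$, and that $F$ is bounded below by a positive multiple of Lebesgue measure on some ball. Fix an integer $K\ge0$. For every $\tau'$ close enough to $\tau$, there is a law $F'$ such that replacing $(\tau,F)$ by $(\tau',F')$ preserves all moments of $Z$ of order at most $K$.*

Different $\tau'$ give different reductions here. Thus PCA, PCAmix and methods based on finitely many cumulants cannot be consistent throughout the model, even where Theorem 1 applies.

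## 4. Unlabeled Estimators and their Asymptotic Distribution

We observe independent copies $Z_1,\dots,Z_n$ of $Z$ and assume that $\operatorname{rank}(A)=d$ and (N) holds. After almost any rotation of $X$, the first $d$ rows of $A$ are independent. We fix the coordinates of $W$ by requiring that

$$
\text{the first $d$ rows of }(\mu,A)\text{ equal }(0,I_d). \tag{7}
$$

From now on $\theta$ denotes the vector of free parameters. It is assumed to lie in a given compact set $\Theta$ of admissible values.

### 4.1 Minimum distance estimation

Adding normal noise to $X$ preserves the model. Let $\theta^+$ be $\theta$ with $\Delta$ replaced by $\Delta+I_p$, and let $\varphi$ be the standard normal density on $\mathbb R^p$. Then

$$
\hat f_n(x,h)=\frac1n\sum_{i=1}^n\varphi(x-X_i)\,1(H_i=h)
$$

is unbiased for $f_{\theta^+,F}$, so no bandwidth has to tend to zero. Let $(\hat\theta,\hat F)$ be a measurable choice that comes within $1/n$ of

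$$
\inf_{\vartheta\in\Theta,\ G}\|\hat f_n-f_{\vartheta^+,G}\|_\infty, \tag{8}
$$

where $G$ ranges over all distributions on $\mathbb R^d$.

**Theorem 7.** *Let $\mathcal K$ be a set of models $(\theta,F)$ of dimension $d$, with $\theta\in\Theta$ satisfying (N), that is compact when $F$ carries the weak topology. There is a constant $c$ such that, for all $n$,*

$$
\sup_{(\theta,F)\in\mathcal K}\mathrm E\left(|\hat\theta-\theta|^2+\|\Pi_{\hat\theta}-\Pi_\theta\|^2\right)\le\frac cn .
$$

*At each such model, $\hat F\to F$ weakly in probability.*

No moment or smoothness assumption on $F$ is involved. One compact class is $\{F:\mathrm E|W|^3\le K,\ \operatorname{Var}(W)\succeq I_d/K\}$, which for large $K$ contains discrete, singular and normal laws. The rate applies to $\Delta$ as well. In ordinary normal deconvolution, an unknown error variance leads to logarithmic rates (Matias, 2002).

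If the conditions of Theorem 1 fail, uniform consistency is impossible even for categorical responses with an unspecified number of classes. Indeed, take two models with the same law of $Z$ and different reductions. For each $n$, approximate their latent laws by finitely supported ones so closely that the two laws of the sample are within $1/n$ in total variation. This is possible by Lemma B.1 and Scheffé's theorem.

### 4.2 Efficient estimation

The law of $Z$ given $R_\theta(Z)$ does not involve $F$. This permits a conditional score, as in Lindsay (1983) and Stefanski and Carroll (1987). Let $\partial$ denote the gradient in the parameter. For a function $m:\mathbb R^d\to\mathbb R^d$, put

$$
s_{\vartheta,m}=\partial P_\vartheta+\sum_{a=1}^dm_a(R_\vartheta)\,\partial R_{\vartheta,a},\qquad
\ell_{\vartheta,m}=s_{\vartheta,m}-\mathrm E_\vartheta(s_{\vartheta,m}\mid R_\vartheta). \tag{9}
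$$

Write $m_{\theta,F}=\nabla g$, so that $m_{\theta,F}(R)=\mathrm E(W\mid Z)$. Let $s$ and $\ell$ be the functions in (9) at $(\theta,m_{\theta,F})$, and set $\mathcal I=\mathrm E(\ell\ell^T)$.

Let $\tilde m$ be the plug-in estimate of $m_{\theta,F}$ obtained by applying (8) to the first $\lceil\sqrt n\rceil$ observations. With $\mathbb P_n$ the average over the remaining observations, define

$$
\tilde\theta=\hat\theta+\hat{\mathcal I}^{-1}\mathbb P_n\ell_{\hat\theta,\tilde m},\qquad
\hat{\mathcal I}=\mathbb P_n\big(\ell_{\hat\theta,\tilde m}\ell_{\hat\theta,\tilde m}^T\big).
$$

**Theorem 8.** *If all moments of $W$ are finite, then $\mathcal I$ is positive definite, $\hat{\mathcal I}\to\mathcal I$ in probability, and*

$$
\sqrt n(\tilde\theta-\theta)\xrightarrow{\mathcal D}N(0,\mathcal I^{-1}),\qquad
\sqrt n\operatorname{vec}(\Pi_{\tilde\theta}-\Pi_\theta)\xrightarrow{\mathcal D}N(0,J\mathcal I^{-1}J^T),
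$$

*where $J$ is the Jacobian of $\theta\mapsto\operatorname{vec}\Pi_\theta$. If the support of $F$ has an interior point, $\tilde\theta$ is semiparametrically efficient for unlabeled data with $F$ unknown.*

### 4.3 Estimating the dimension

For each $k=0,\dots,p$, take a compact set $\Theta_k$ of parameters of dimension $k$ normalized as in (7), with $\theta\in\Theta_d$. Let $\hat d$ be the smallest $k$ for which the corresponding infimum (8) is at most $n^{-1/3}$.

**Corollary 9.** *$\Pr(\hat d=d)\to1$.*

## 5. Discussion

Interactions that vary with the response enlarge the sufficient reduction of Bura et al. (2021). They also leave terms of degree three and four in the log density of the predictors, which no pairwise residual dependence can imitate. Together with enough continuous predictors, they make it possible to construct a sufficient index without observing the outcome. Labels are still needed to relate $W$ to the scale of $Y$, and even to fix the sign of a single index.

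These conclusions rest on model (1), which attributes every departure from a pairwise distribution to the response. The conditions of Theorem 1 concern the true model, and unlabeled data cannot exclude a true model of larger dimension. Our asymptotics keep $p$ and $q$ fixed. The minimization in (8) is not convex, and we make no claim about its computational cost.

## Appendix A. Proofs for Section 3

Primes refer to a second model. When $\operatorname{rank}(A)=d$, the map $x\mapsto\alpha^Tx$ is onto. By (4), $g$ is then finite on $\mathbb R^d$, and hence smooth. Its Hessian is the covariance of an exponential tilt of $\nu$, so it is positive definite. Define the group of periods

$$
\Lambda=\{\lambda\in\mathbb R^d:\ \nabla^2g(r+\lambda)=\nabla^2g(r)\text{ for all }r\}.
$$

### Auxiliary lemmas

The following three lemmas assume $\operatorname{rank}(A)=d$.

**Lemma A.1.** *Suppose that $\Lambda=\{0\}$ or that (N) holds. If $e^T\nabla g(R)\in\mathcal P_1$, then $e=0$.*

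*Proof.* Setting $h=0$ gives $e^T\nabla g(r)=c^Tr+c_0$ for all $r$, with $c=\nabla^2g(r)e$. The derivative of $\nabla^2g$ along $e$ therefore vanishes, and $e\in\Lambda$. This settles the first case. Also $c^TR\in\mathcal P_1$, so $c^TQ$ is linear. Under (N) this forces $c=0$, and hence $e=0$. ∎

**Lemma A.2.** *Suppose that $\Lambda=\{0\}$ or that (N) holds, and that a model of dimension $d'\le d$ gives the same law of $Z$. Then $d'=d$. After an invertible linear change of $W'$, we have $\alpha'=\alpha$, the difference $g-g'$ is a polynomial of degree at most two, and $Q(h)-Q'(h)\in\Lambda$ for every $h$.*

*Proof.* The two densities are continuous and so agree everywhere:

$$
g(R)-g'(R')=P'-P\in\mathcal P_2. \tag{10}
$$

If $\alpha'^Tv=0$, then $g'(R')$ is constant as $x$ moves along $v$. Differentiating (10) gives $(\alpha^Tv)^T\nabla g(R)\in\mathcal P_1$, so $\alpha^Tv=0$ by Lemma A.1. Thus $\operatorname{span}(\alpha)\subseteq\operatorname{span}(\alpha')$. Since $d'\le d$, the spans coincide and $d'=d$, and we may arrange that $\alpha'=\alpha$.

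At $h=0$, (10) shows that $g-g'$ is a polynomial with constant Hessian, say $D$. The Hessian in $x$ of the right side of (10) does not depend on $h$. Hence, for all $r$ and $h$,

$$
\nabla^2g(r+Q(h))=\nabla^2g'(r+Q'(h))+D=\nabla^2g(r+Q'(h)).\qquad∎
$$

Choose a basis of $\operatorname{span}(\Lambda)$ from $\Lambda$, and let $\langle u\rangle$ be the average of a function $u$ over the parallelepiped it spans. If $\Lambda=\{0\}$, set $\langle u\rangle=u(0)$. For a continuous $\Lambda$-periodic $u$, this average is unchanged by translations in $\operatorname{span}(\Lambda)$.

**Lemma A.3.** *Let $S=\langle\nabla^2g\rangle$, which is positive definite. Then $g(r)=\frac12r^TSr+a^Tr+\omega(r)$ for a vector $a$ and a $\Lambda$-periodic function $\omega$.*

*Proof.* For $\lambda\in\Lambda$, the vector

$$
\nabla g(r+\lambda)-\nabla g(r)=\int_0^1\nabla^2g(r+t\lambda)\lambda\,dt
$$

does not depend on $r$. Averaging shows that it equals $S\lambda$. Thus $u(r)=g(r)-\frac12r^TSr$ has a periodic gradient. The same argument gives $u(r+\lambda)-u(r)=a^T\lambda$ with $a=\langle\nabla u\rangle$. ∎

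### Proof of Theorem 4 and Corollary 5

Let $\operatorname{rank}(A)=d$ and $\lambda\in\Lambda$. Lemma A.3 gives $g(r+\lambda)=g(r)+(S\lambda)^Tr+c$. By uniqueness of Laplace transforms, $e^{\lambda^Tw}\nu(dw)$ is a multiple of the translate of $\nu$ by $S\lambda$. The support of $F$ is therefore invariant under that translation. Under the first hypothesis of the theorem, $\Lambda=\{0\}$, and Lemma A.2 gives $R'=R$. A bounded support satisfies this hypothesis.

Now let $W$ be bounded and $\operatorname{rank}(A)=k<d$. Write $AW=A_1V$, where $A_1$ has $k$ independent columns and $V$ is a nondegenerate linear image of $W$. The row vectors $\pi_v=(\Pr(H=h\mid V=v))_h$ have entries bounded below by a positive constant.

Take a linear form $l(h)$ that is injective on the cube, and define a stochastic matrix $\kappa$, indexed by the cube, by

$$
\kappa(j,h)\propto\exp\{-K(l(h)-l(j))^2\}.
$$

It tends to the identity as $K\to\infty$. For large $K$, therefore, $\pi_v\kappa^{-1}$ is a strictly positive probability vector for every $v$.

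Draw $V$ from its original law, draw $j$ from $\pi_V\kappa^{-1}$, and put $U=2Kl(j)$. Then draw $H$ and $X$ according to

$$
\Pr(H=h\mid V,U)\propto e^{-Kl(h)^2+Ul(h)},\qquad X\mid H,V,U\sim N(\mu+A_1V+\beta H,\Delta).
$$

The first law is $\kappa(j,\cdot)$, so $(V,H,X)$ has its original distribution. The vector $W'=(V,U)$ is nondegenerate, because $V$ is and $U$ is not constant given $V$.

This is a model of dimension $k+1\le d$ with reduction $(A_1^T\Delta^{-1}(x-\beta h),\,l(h))$. The members of its span that do not involve $x$ are the multiples of $l$. The choices $l=\sum2^jh_j$ and $l=\sum3^jh_j$ thus give different reductions, and identification fails.

If $A=0$, there is no $V$ and only one positive vector $\pi$. Boundedness is then not needed, which proves the corollary. ∎

### Proof of Theorem 1

*Statement 3 implies statement 2.* Apply Lemmas A.2 and A.3. Put $S'=\langle\nabla^2g'\rangle$, which is positive definite. The constant Hessian of $g-g'$ is $S-S'$, so $g'(r)$ is the sum of $\frac12r^TS'r$, an affine function and the same $\omega(r)$. Since $R-R'$ takes values in $\Lambda$, we have $\omega(R)=\omega(R')$. Affine functions of $R$ and $R'$ lie in $\mathcal P_2$, so (10) reduces to

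$$
R^TSR\equiv R'^TS'R'. \tag{11}
$$

The terms linear in $x$ give $x^T\alpha(S'Q'-SQ)\equiv0$. Hence $S'Q'=SQ+Bh$ for some matrix $B$. The terms free of $x$ now give

$$
0\equiv Q'^TS'Q'-Q^TSQ\equiv Q^T(SS'^{-1}S-S)Q+2Q^TSS'^{-1}Bh.
$$

By (N), $S'=S$ and $B=0$. Thus $R'=R$ and $g'(r)=g(r)+a^Tr+c$ for some $a$ and $c$. It follows that $\nu'$ is $e^c$ times the translate of $\nu$ by $a$, and that $P'=P-a^TR-c$. Substitution in the joint density shows that $(W',Z')$ is distributed as $(W+a,Z)$. Undoing the linear change in Lemma A.2 supplies $M$.

*Statement 2 implies statement 1.* Modulo constants, $\mathcal S$ is spanned by the functions $\log f_\theta(\cdot\mid w_1)-\log f_\theta(\cdot\mid w_2)$, as $w_1,w_2$ range over any set of full $F$-measure. This span is unchanged by an invertible affine map of $W$.

*Statement 1 implies statement 3.* Theorem 4 shows that $\operatorname{rank}(A)=d$. Suppose that (N) fails, so that $Q^TCQ+2Q^TLh\equiv0$ with $(C,L)\ne0$. We may assume that $CQ+Lh$ is not the zero function. Otherwise $C\neq0$, so some $v^TQ$ with $v\ne0$ is linear, and we can use $C=0$ and $Lh=vh_1$ instead.

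As in Chen et al. (2016), take $\nu$ proportional to a normal law, here $N(0,\epsilon I_d)$. Choose $\epsilon$ so that $\Delta^{-1}-\epsilon\alpha\alpha^T$ is positive definite. Then $\nu$ can be normalized to give a model with parameter $\theta$ and marginal density proportional to $\exp\{P+\epsilon|R|^2/2\}$.

For small $t$, put

$$
R_t=R+t(CQ+Lh),\qquad S_t=(I_d+tC)^{-1}.
$$

With $y=\alpha^Tx+tLh$, we have $R_t=y+S_t^{-1}Q$, and

$$
R_t^TS_tR_t=y^TS_ty+2y^TQ+Q^T(I_d+tC)Q\equiv|R|^2+t(Q^TCQ+2Q^TLh)\equiv|R|^2.
$$

Hence $P_t=P+\frac\epsilon2(|R|^2-R_t^TS_tR_t)$ lies in $\mathcal P_2$. By the converse in Section 2.2, $P_t$, $R_t$ and $\nu_t\propto N(0,\epsilon S_t)$ define a model of dimension $d$ with the same law of $Z$. The vectors $R_t$ and $R$ have the same full rank coefficient of $x$, so their spans agree only if $R_t=R$. This fails for $t\ne0$. ∎

### Proof of Theorem 2

Let $\mathcal B=\mathbb R[y_1,\dots,y_q]/(y_1^2,\dots,y_q^2)$, with homogeneous parts $\mathcal B_k$ of dimension $\binom qk$. If two functions on the cube have degrees at most $j$ and $k$, the part of degree $j+k$ of their product is the product in $\mathcal B$ of their parts of degrees $j$ and $k$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_d)^T\in\mathcal B_2^d$ be the quadratic part of $\tau$.

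Condition (N) requires the $dq$ products $y_j\Gamma_a$ to be independent in $\mathcal B_3$. Thus $dq\le\binom q3$. Together with $\operatorname{rank}(A)=d$, this proves that (6) is necessary.

Assume (6), so that $q\ge4$. Failure of the third statement of Theorem 1 is an algebraic condition, so one example suffices. Inspecting degrees four and three in (5), it is enough to find $\Gamma$ such that the $y_j\Gamma_a$ are independent and $\Gamma^TC\Gamma\ne0$ for all symmetric $C\ne0$.

*Step 1: the cubic products.* The analogous statement in the polynomial ring is due to Hochster and Laksov (1987). We use the cubic case of the theorem of Alexander and Hirschowitz (1995); see Brambilla and Ottaviani (2008, Theorem 1.1 and Proposition 2.1). It states that, for general linear forms $l_1,\dots,l_k$ in $q$ complex variables, the cubics $l_i^2y_j$ span a space of dimension $\min\{kq,\binom{q+2}3\}$, unless $(q,k)=(5,7)$.

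Take $k=q+d$. Then $kq\le q^2+\binom q3=\binom{q+2}3$, so outside the exceptional case these cubics are independent. By Zariski density the forms can be chosen real, and a change of variables makes the first $q$ of them $y_1,\dots,y_q$. Let the $\Gamma_a$ be the images in $\mathcal B$ of the other $d$ squares. The $y_j\Gamma_a$ are then independent in $\mathcal B_3$.

In the exceptional case $q=5$, $d=2$, take $\Gamma_1=\sum y_iy_{i+1}$ and $\Gamma_2=\sum y_iy_{i+2}$, with indices modulo five. A relation $\Gamma_1\sum a_iy_i+\Gamma_2\sum b_iy_i=0$ gives

$$
a_{i-1}+a_{i+1}+b_i=0,\qquad b_{i-2}+b_{i+2}+a_i=0.
$$

Hence $2a_i=\sum_ja_j$ for all five $i$, and so $a=b=0$.

In all cases, the open set $\mathcal O\subset\mathcal B_2^d$ on which the $y_j\Gamma_a$ are independent is nonempty.

*Step 2: a growth bound.* Every subspace $V\subset\mathcal B_3$ satisfies

$$
\dim(V\mathcal B_1)\ge\frac{q-3}4\dim V. \tag{12}
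$$

Indeed, in lexicographic order the nonzero elements of $V$ have $\dim V$ distinct leading monomials. If $u$ has leading monomial $m$ and $y_j$ does not divide $m$, then $y_ju$ has leading monomial $y_jm$. Each $m$ has $q-3$ such multiples, and each quartic monomial arises at most four times.

*Step 3: the quartic products.* Fix a symmetric $C$ of rank $\rho\ge1$. At $\Gamma\in\mathcal O$, the derivative of $\Gamma\mapsto\Gamma^TC\Gamma$ has image $U\mathcal B_2$, where $U$ is the span of the components of $C\Gamma$. By the definition of $\mathcal O$, $\dim(U\mathcal B_1)=\rho q$. By (12), the derivative has rank at least

$$
\frac{\rho q(q-3)}4\ge\frac{\rho(q-1)(q-2)}6\ge\rho d,
$$

where the first inequality holds because $q\ge4$. The zero set in $\mathcal O$ therefore has codimension at least $\rho d$.

The symmetric matrices of rank $\rho$ and norm one form a set of dimension $\rho d-\binom\rho2-1<\rho d$. The semialgebraic set of pairs $(\Gamma,C)$ with $\Gamma\in\mathcal O$, $\|C\|=1$ and $\Gamma^TC\Gamma=0$ thus has dimension less than $\dim\mathcal O$. Its projection cannot cover $\mathcal O$. ∎

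### Proof of Theorem 3

By Theorem 1, we must show that (N) fails exactly in cases (a) and (b). We drop the linear terms of $\tau$ and write $\Gamma=\sum_{j<k}\gamma_{jk}y_jy_k$. Comparing coefficients shows that (a) holds exactly when $m\Gamma=0$ for a nonzero $m\in\mathcal B_1$ involving at most two variables. So (a) makes (N) fail. Case (a) includes every $\Gamma$ with at most three interacting predictors.

*Four interacting predictors.* A form $m$ with $m\Gamma=0$ involves only these four variables. On them, index each cubic monomial by the variable it omits. The map $m\mapsto m\Gamma$ then has a symmetric matrix with zero diagonal, whose $(i,j)$ entry is $\gamma_{kl}$ for the complementary pair $\{k,l\}$. Its determinant is

$$
\delta=u^2+v^2+w^2-2uv-2uw-2vw.
$$

Also $\Gamma^2=2(u+v+w)y_1y_2y_3y_4$. If $\delta=0$, then (N) fails with $C=0$. If $\delta\ne0$ and $u+v+w=0$, then $\tau^2$ has degree at most three, and its cubic part is cancelled by $\tau$ times a linear form. So (N) fails again. If both factors are nonzero, (5) forces first $C=0$ and then $L=0$.

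*At least five interacting predictors.* If (N) fails, then either $m\Gamma=0$ for some nonzero $m\in\mathcal B_1$, or $\Gamma^2=0$. We show that each possibility implies (a).

Suppose that $m\Gamma=0$ and that the support $T$ of $m$ has at least three elements. Rescale the variables so that $m=\sum_{i\in T}y_i$. For distinct $i,j\in T$ and $k,l\notin T$, we get $\gamma_{kl}=0$ and $\gamma_{ik}+\gamma_{jk}=0$. Since $|T|\ge3$, also $\gamma_{ik}=0$. Thus $T$ contains all interacting indices, and $|T|\ge5$.

Every triple in $T$ satisfies $\gamma_{ij}+\gamma_{ik}+\gamma_{jk}=0$. The four such equations on $\{i,j,k,l\}$ give $\gamma_{ij}=\gamma_{kl}$. Two overlapping pairs in $T$ are both disjoint from a third pair, so all coefficients are equal, and hence zero. This contradiction shows that $|T|\le2$, which is (a).

Suppose next that $\Gamma^2=0$. If no two interactions are disjoint, they form a star, and (a) holds. Otherwise let $T$ consist of the four indices of two disjoint interactions, and let $\Gamma_T$ be the restriction of $\Gamma$ to $T$. On $T$ we have $u+v+w=0$ and $(u,v,w)\ne0$, so $\delta=2(u^2+v^2+w^2)>0$.

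For $k\notin T$, the terms of $\Gamma^2$ containing $y_k$ and three variables from $T$ give $(\sum_{i\in T}\gamma_{ik}y_i)\Gamma_T=0$. Hence $\gamma_{ik}=0$ for $i\in T$. For $k,l\notin T$ we then get $\gamma_{kl}\Gamma_T=0$. Only four predictors would be interacting, a contradiction. ∎

### Proof of Proposition 6

Write the law of $(W,H)$ as $e^{\tau_0(h)+w^T\tau(h)}\rho(dw)$. Let $u_{\tau'}(w)$ be the vector of all functions $w^\kappa e^{w^T\tau'(h)}$, over multi-indices $|\kappa|\le K$ and all $h$. With the other parameters fixed, the moments in question are determined by $\int u_\tau\,d\rho$.

The exponential moment makes $\int u_{\tau'}\,d\rho$ continuous in $\tau'$ near $\tau$. The components of $u_\tau$ are independent on the given ball $B$, because the exponents $\tau(h)$ are distinct. So $G_{\tau'}=\int_Bu_{\tau'}u_{\tau'}^T\,dw$ has a bounded inverse near $\tau$. Put

$$
\rho'(dw)=\rho(dw)+1_B(w)\,c^Tu_{\tau'}(w)\,dw,\qquad c=G_{\tau'}^{-1}\int(u_\tau-u_{\tau'})\,d\rho.
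$$

As $\tau'\to\tau$ we have $c\to0$, so $\rho'$ is positive and nondegenerate. By construction, $\int u_{\tau'}\,d\rho'=\int u_\tau\,d\rho$. The equations with $\kappa=0$ show that $F'(dw)=\sum_he^{\tau_0(h)+w^T\tau'(h)}\rho'(dw)$ has mass one. ∎

## Appendix B. Proofs for Section 4

Throughout, the true model satisfies (7) and (N).

### Auxiliary lemmas

**Lemma B.1.** *If $\vartheta_k\to\vartheta$ and $G_k\to G$ weakly, then $f_{\vartheta_k,G_k}$ and its gradient in $x$ converge uniformly to those of $f_{\vartheta,G}$. Conversely, if $\vartheta_k\in\Theta$ and $f_{\vartheta_k,G_k}$ converges uniformly to the true density $f_{\theta,F}$, then $(\vartheta_k,G_k)\to(\theta,F)$.*

*Proof.* The kernel $f_\vartheta(z\mid w)$ and its gradient in $x$ are bounded and Lipschitz in $w$, uniformly in $z$ and locally uniformly in $\vartheta$. They are continuous in $\vartheta$, uniformly in $z$ and in bounded $w$. Tightness of $G_k$ gives the first claim.

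For the converse, the laws of $Z$ converge by Scheffé's theorem. By (7), $W$ differs from the first $d$ coordinates of $X$ by a uniformly tight vector, so the $G_k$ are tight. Every limit point of $(\vartheta_k,G_k)$ gives the true law of $Z$. By Theorem 1, it differs from $(\theta,F)$ by an invertible affine change of $W$. The conditional mean of the first $d$ coordinates of $X$ and (7) force this change to be the identity. ∎

**Lemma B.2.** *If $u^Ts(z)$ is a function of $R(z)$ alone, then $u=0$.*

*Proof.* Let dots denote derivatives in the parameter direction $u$. Write $\dot R=MR+\tilde\alpha^Tx+\tilde Q(h)$, choosing $M$ so that $\tilde\alpha^T\alpha=0$. The term $\nabla g(R)^TMR$ is a function of $R$, so for some function $\phi$,

$$
\dot P+\nabla g(R)^T(\tilde\alpha^Tx+\tilde Q)=\phi(R). \tag{13}
$$

Differentiating along any $v$ with $\alpha^Tv=0$ gives $(\tilde\alpha^Tv)^T\nabla g(R)\in\mathcal P_1$. Lemma A.1 yields $\tilde\alpha^Tv=0$. Together with $\tilde\alpha^T\alpha=0$, this gives $\tilde\alpha=0$.

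At $h=0$, (13) now reads $\phi(\alpha^Tx)=\dot P(x,0)$. So $\phi$ is a polynomial with constant Hessian, say $C$. The Hessian in $x$ of $\phi(R)-\dot P$ does not depend on $h$ and vanishes at $h=0$. Thus, for each $h$, the function $\nabla g(r)^T\tilde Q(h)$ is affine in $r$. It equals $(\nabla g(0)+S_0r)^T\tilde Q(h)$, where $S_0=\nabla^2g(0)$. Therefore

$$
R^TS_0\tilde Q\equiv\tfrac12R^TCR.
$$

The terms linear in $x$ give $S_0\tilde Q=CQ+Lh$ for some $L$. The terms free of $x$ then give $Q^TCQ+2Q^TLh\equiv0$. By (N), $C=0$ and $L=0$, so $\tilde Q=0$. We conclude that $\dot R=MR$ and $\dot P=a^TR+c$ for some $a$ and $c$.

Comparing the terms that involve $x$ in (3) gives $\dot\Delta=0$, $\dot\beta=0$ and $\dot\mu=Aa$. By (7), $a=0$, and so $\dot\mu=0$ and $\dot\tau_0=0$. Finally, $\dot A=AM^T$ and (7) give $M=0$, so $\dot A=0$ and $\dot\tau=0$. ∎

**Lemma B.3.** *For $\mathcal K$ as in Theorem 7, there is a constant $c$ such that*

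$$
|\theta'-\theta|\le c\,\|f_{\theta',F'}-f_{\theta,F}\|_\infty
$$

*for all $(\theta,F)\in\mathcal K$, all $\theta'\in\Theta$ and all distributions $F'$.*

*Proof.* Otherwise there are sequences, with densities $f_k$ and $f_k'$, such that $\delta_k=|\theta_k'-\theta_k|>0$ and $\|f_k'-f_k\|_\infty=o(\delta_k)$. Along a subsequence, $(\theta_k,F_k)\to(\theta,F)\in\mathcal K$ and $(\theta_k'-\theta_k)/\delta_k\to u$ with $|u|=1$. Since $\delta_k$ is bounded, both sequences of densities converge to $f=f_{\theta,F}$. By Lemma B.1, $\theta_k'\to\theta$.

Take two points $z_i=(x_i,h_i)$, $i=1,2$, with $R_\theta(z_1)=R_\theta(z_2)=r$. Define

$$
z_i(\vartheta)=\big(x_i+\alpha_\vartheta(\alpha_\vartheta^T\alpha_\vartheta)^{-1}\{r-R_\vartheta(z_i)\},\ h_i\big),
$$

so that $R_\vartheta(z_i(\vartheta))=r$. For a positive function $f^*$, put

$$
D(\vartheta,f^*)=(\log f^*-P_\vartheta)(z_1(\vartheta))-(\log f^*-P_\vartheta)(z_2(\vartheta)).
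$$

By (4), $D(\vartheta,f_{\vartheta,G})=0$ for every $G$. The densities are bounded away from zero near $z_1$ and $z_2$, so

$$
D(\theta_k',f_k)-D(\theta_k,f_k)=D(\theta_k',f_k)-D(\theta_k',f_k')=o(\delta_k).
$$

By the mean value theorem and the convergence of gradients in Lemma B.1, the derivative of $D(\cdot,f)$ at $\theta$ along $u$ is zero. On the other hand,

$$
(\log f-P_\vartheta)(z_i(\vartheta))=(P_\theta-P_\vartheta)(z_i(\vartheta))+g\big(r+(R_\theta-R_\vartheta)(z_i(\vartheta))\big)
$$

has derivative $-u^Ts(z_i)$. Thus $u^Ts$ is constant on every level set of $R$, contrary to Lemma B.2. ∎

### Proof of Theorem 7 and Corollary 9

By Fourier inversion, $\|\hat f_n-f_{\theta^+,F}\|_\infty$ is at most

$$
(2\pi)^{-p}\sum_h\int\Big|\frac1n\sum_{j=1}^ne^{it^TX_j}1(H_j=h)-\mathrm E\,e^{it^TX}1(H=h)\Big|\,e^{-|t|^2/2}\,dt.
$$

Minkowski's inequality bounds its second moment by $c/n$, whatever the law of $Z$. By the definition of the estimator,

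$$
\|f_{\hat\theta^+,\hat F}-f_{\theta^+,F}\|_\infty\le2\|\hat f_n-f_{\theta^+,F}\|_\infty+1/n.
$$

The translation $\theta\mapsto\theta^+$ preserves (7) and (N), so Lemma B.3 gives the bound for $\hat\theta$. The map $\theta\mapsto\Pi_\theta$ is smooth, and hence Lipschitz on $\Theta$. Consistency of $\hat F$ follows from Lemma B.1.

For the corollary, the infimum (8) at $k=d$ is $O_p(n^{-1/2})$. For $k<d$, the density $f_{\theta^+,F}$ has positive distance from the family of dimension $k$. Otherwise the tightness argument of Lemma B.1 would produce a model of dimension less than $d$ with that density, contrary to Theorem 1. ∎

### Proof of Theorem 8

*Envelopes.* Given $R_\vartheta=r$, the law of $Z$ has density proportional to $e^{P_\vartheta}$ on $2^q$ parallel affine subspaces. The log odds between values of $H$ are affine in $r$. Given $H$ as well, $X$ is normal, with mean affine in $r$ and covariance free of $r$. All coefficients are smooth in $\vartheta$. Hence

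$$
\ell_{\vartheta,m}(z)=U_\vartheta(z)+V_\vartheta(z)\,m(R_\vartheta(z)),
$$

where $U$, $V$ and their first two parameter derivatives are continuous and bounded by a polynomial in $|x|$, locally uniformly in $\vartheta$.

The function $m_{\theta',F'}(r)$ and its derivatives are cumulants of the law proportional to $e^{w^Tr-\psi_{\theta'}(w)}F'(dw)$. There are a neighborhood of $(\theta,F)$ and positive constants such that $F'(|w|<K)>1/2$ and $\psi_{\theta'}(w)\ge c_1|w|^2-c_2$ on that neighborhood. The normalizing integral is then at least $e^{-c_3(1+|r|)}$.

For $|w|\ge c_4(1+|r|)$ with $c_4$ large, the normalized density with respect to $F'$ is at most $e^{-c_1|w|^2/2}$. The $k$th absolute moment of this law is therefore $O((1+|r|)^k)$, uniformly on the neighborhood. It follows that the functions $\ell_{\vartheta,m_{\theta',F'}}$ and their first two derivatives in $\vartheta$ share a polynomial envelope, which has all moments.

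For fixed $r$, the integrands $w^\kappa e^{w^Tr-\psi_{\theta'}(w)}$ are bounded and continuous in $w$, and converge uniformly as $\theta'\to\theta$. So $m_{\theta',F'}$ and its derivatives converge pointwise as $(\theta',F')\to(\theta,F)$. By dominated convergence, the corresponding $\ell$ and $\partial\ell$ converge in $L^2$.

*Information.* If $u^T\mathcal Iu=0$, then $u^T\ell=0$ everywhere, by continuity. Thus $u^Ts$ is a function of $R$, and $u=0$ by Lemma B.2.

With $F$ fixed, the score for $\theta$ is $s-\mathrm E\{\partial\psi(W)\mid R\}$. It differs from $\ell$ by a function of $R$, to which $\ell$ is orthogonal. Hold $m=m_{\theta,F}$ fixed and differentiate the identity $\mathrm E_{\vartheta,F}\,\ell_{\vartheta,m}=0$ at $\vartheta=\theta$. The envelopes justify this, conditionally on $W$ and then under $F$. We obtain $\mathrm E\,\partial\ell_{\theta,m}=-\mathcal I$.

*Expansion.* By Theorem 7, the estimate from the first batch is consistent. Conditionally on that batch, $\ell_{\theta,\tilde m}-\ell$ has mean zero, and its variance tends to zero in probability. Chebyshev's inequality gives

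$$
\mathbb P_n\ell_{\theta,\tilde m}=\mathbb P_n\ell+o_p(n^{-1/2}).
$$

In the same way, $\mathbb P_n\partial\ell_{\theta,\tilde m}\to-\mathcal I$ and $\hat{\mathcal I}\to\mathcal I$ in probability. Since $\hat\theta-\theta=O_p(n^{-1/2})$, Taylor's theorem and the envelope give

$$
\mathbb P_n\ell_{\hat\theta,\tilde m}=\mathbb P_n\ell-\mathcal I(\hat\theta-\theta)+o_p(n^{-1/2}).
$$

Therefore $\tilde\theta-\theta=\mathcal I^{-1}\mathbb P_n\ell+o_p(n^{-1/2})$. The central limit theorem and the delta method give both limits.

*Efficiency.* By (4), every score for $F$ is a function of $R$. For bounded centered $k$, the path $(1+tk)\,dF$ has score $\mathrm E\{k(W)\mid R\}$. A centered $\phi(R)\in L^2$ that is orthogonal to all these scores satisfies

$$
\int\phi(R(z))\,e^{P(z)+w^TR(z)}\,dz=0\quad\text{for $F$-almost every }w.
$$

The set of $w$ at which this integral converges absolutely is convex and has full $F$-measure. If the support of $F$ has an interior point, that set contains an open ball inside the support. The Laplace transform is continuous on the ball and vanishes on a dense subset of it. Hence $\phi(R)=0$ almost surely.

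The closed span of the scores for $F$ thus consists of all centered square integrable functions of $R$, and $\ell$ is the efficient score. An estimator that is asymptotically linear with influence function $\mathcal I^{-1}\ell$ is then regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25). ∎

## References

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry* 4, 201–222.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research* 7, 247–282.

Brambilla, M. C. and Ottaviani, G. (2008). On the Alexander–Hirschowitz theorem. *Journal of Pure and Applied Algebra* 212, 1229–1251.

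Bura, E., Forzani, L., García Arancibia, R., Llop, P. and Tomassi, D. (2021). Sufficient reductions in regression with mixed predictors. arXiv:2110.13091.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics* 40, 1935–1967.

Chavent, M., Kuentz-Simonet, V., Labenne, A. and Saracco, J. (2014). Multivariate analysis of mixed data: The R package PCAmixdata. Preprint.

Chen, Y., Li, X., Liu, J. and Ying, Z. (2016). A fused latent and graphical model for multivariate binary data. arXiv:1606.08925.

Cressie, N. and Holland, P. W. (1983). Characterizing the manifest probabilities of latent trait models. *Psychometrika* 48, 129–141.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Hochster, M. and Laksov, D. (1987). The linear syzygies of generic forms. *Communications in Algebra* 15, 227–239.

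Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics* 11, 486–497.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics* 6, 271–292.

Nussbaum, F. and Giesen, J. (2020). Pairwise sparse + low-rank models for variables of mixed type. *Journal of Multivariate Analysis* 178, 104601.

Olkin, I. and Tate, R. F. (1961). Multivariate correlation models with mixed discrete and continuous variables. *Annals of Mathematical Statistics* 32, 448–465.

Peña, D. and Prieto, F. J. (2001). Cluster identification using projections. *Journal of the American Statistical Association* 96, 1433–1445.

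Radojičić, U., Nordhausen, K. and Virta, J. (2021). Large-sample properties of blind estimation of the linear discriminant using projection pursuit. arXiv:2103.04678.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74, 703–716.

Theis, F. J. and Kawanabe, M. (2006). Uniqueness of non-Gaussian subspace analysis. In *Independent Component Analysis and Blind Signal Separation*, 917–925. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Willse, A. and Boik, R. J. (1999). Identifiable finite mixtures of location models for clustering mixed-mode data. *Statistics and Computing* 9, 111–121.
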